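# PROBABILITIES OF DISCREPANCY BETWEEN MINIMA OF CROSS-VALIDATION AND TRUE RISKS: COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

The main theorem of Klęsk (2010) gives a normal integral as the minimal probability that n-fold cross-validation indicates the complexity of smallest true risk. If the true risks are *postulated* to be independent normal variables, the formula has a one-line proof. We show that under the stated hypotheses the theorem is false, so that no proof at full strength exists: the probability can be zero while the integral tends to one. We then prove a corrected theorem, in which the two original constants are added and are not divided by the square root of the number of folds. The proof rests on Hoeffding's lemma and convexity. It needs no central limit theorem and no independence between folds or complexities.

**Keywords:** complexity selection, cross-validation, empirical risk minimization, generalization bounds, statistical learning theory.

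## 1. Introduction and notation

A modeler who selects a complexity by cross-validation would like to know how often the selected model is really the best one. Klęsk (2010, Theorem 1) proposed an answer in terms of the cross-validation results, the sample size, the number of folds, and the capacities and bounds of the sets of functions. His argument approximates each fold by a normal distribution and averages the folds as if they were independent. It then treats the true risks as independent normal variables centered at the observed results.

We do not prove that theorem as stated, because it is false. We separate its valid part (Proposition 1), disprove the statement itself (Theorem 1), and give a short proof of a replacement (Theorems 2 and 3).

We know of no other proof and no earlier refutation of the theorem. The sequel by Klęsk (2011) compares cross-validation with Vapnik bounds. The underlying difficulties are known, however. Yang (2007) and Lei (2020) give nested examples in which cross-validation is not consistent in selecting the better model. Bates *et al.* (2024) show that it need not track the risk of the fitted function. Nachum *et al.* (2026) and Du *et al.* (2026) quantify the cost of dependence between folds.

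The work closest to our positive result is that of Cornec (2010), who proves concentration of cross-validation for empirical risk minimizers. From it we take the comparison with the smallest risk in the set and the use of convexity across folds; see also Blum *et al.* (1999). The rule for adding Chernoff bounds of dependent variables is known (Ahmadi-Javid, 2012; Pinelis, 2017), and the enlarged shadow sample of Section 2.2 is taken from Catoni (2004). Our contribution is the counterexamples and the arrangement of these tools that recovers Klęsk's constants.

### 1.1. Notation related to statistical learning theory

The sample $\mathbf z_1,\dots,\mathbf z_I$ is i.i.d. A *structure* is a sequence $S_1\subset\dots\subset S_K$, $K\ge2$, of sets of error functions $Q(\mathbf z,\omega)$, with $0\le Q\le B_k$ on $S_k$ and $B_k>0$. The true risk is $R(\omega)=EQ(\mathbf z,\omega)$, and an empirical risk is the mean of $Q$ over a set of sample points. As usual, suprema are assumed measurable, and empirical risk minimizers are assumed to exist and to be chosen measurably from their training points alone. We write $[\,\cdot\,]$ for an indicator.

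For a finite set $S_k$, the capacity $N_k$ is its number of elements. For an infinite set, we let $N_k$ be the largest number of binary patterns that the functions $\mathbf z\mapsto[Q(\mathbf z,\omega)>\beta]$ produce on $3I$ points, as $\omega$ and $\beta$ vary. If these functions have Vapnik–Chervonenkis dimension $h$, $1\le h\le 3I$, then $\ln N_k\le h(1+\ln(3I/h))$ (Vapnik, 1998).

Klęsk takes $N_k=h$ in his theorem and $\ln N_k=h(1+\ln(I/h))$ in his Section 2.2. Our counterexamples hold under all three conventions. Our positive results use the one just defined.

### 1.2. Notation related to cross-validation

Let $n\ge2$ divide $I$. Each of $n$ folds splits the sample into $I'=I-I/n$ training points and $I''=I/n$ testing points. The splits are independent of the data, so we condition on them throughout. This covers both the random splits of Klęsk (2010) and the classical partition.

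Within $S_k$, let $\omega_{k,I}$ minimize the empirical risk on the whole sample, and $\omega_{k,I',j}$ that on the $j$-th training set. With $R''_j$ the empirical risk on the $j$-th testing set, put

$$C_k=\frac1n\sum_{j=1}^nR''_j(\omega_{k,I',j}),\qquad r_k=R(\omega_{k,I}).$$

Let $k^*$ minimize $C_k$, and let $U(k^*,\Delta)=\{k:|k-k^*|\le\Delta\}$. We omit the index $k$ when it is fixed.

### 1.3. Other notation details

The standard normal distribution function is $\Phi$, and $a(\eta)=\Phi^{-1}(1-\eta/2)$ for $0<\eta<1$. We abbreviate

$$d_m(u)=B\sqrt{\frac{\ln u}{2m}}.$$

The constants of Klęsk (2010, Eqn. (26)) are then

$$\sigma_{1}=\frac{d_{I''}(2/\eta)}{a(\eta)},\qquad \sigma_{2}=\frac{d_{I'}(6/\eta)+d_{I'}(6N/\eta)+d_I(6N/\eta)}{a(\eta)}.\tag{1}$$

His standard deviation and ours are, respectively,

$$s_k=\frac1{\sqrt n}\sqrt{\sigma_{k1}^2+\sigma_{k2}^2},\qquad \tau_k=\sigma_{k1}+\sigma_{k2}.\tag{2}$$

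Given positive numbers $w=(w_1,\dots,w_K)$, let $p_l$ be the normal density with mean $C_l$ and standard deviation $w_l$. The integral under study is

$$\Pi_k(w)=\int_{-\infty}^{\infty}\Big(\prod_{l\ne k}\int_x^\infty p_l(v)\,dv\Big)p_k(x)\,dx.\tag{3}$$

## 2. Bounds on generalization

We write the bounds in a form that allows them to be added with no loss of confidence. Fix $0<\delta<1$. For a bounded random variable $X$ and a number $x$, let

$$X\preceq x\quad\text{mean that}\quad E\exp\frac{X-x}{b}\le\delta\ \text{ for some }b>0.$$

By Markov's inequality, this implies $P(X\ge x)\le\delta$. The relation is preserved when we decrease $X$, increase $x$, or multiply both by a positive constant.

**Lemma 1.** *If $X\preceq x$ and $Y\preceq y$, then $X+Y\preceq x+y$, whatever the dependence between $X$ and $Y$.*

*Proof.* Let $b$ and $c$ be the constants for $X$ and $Y$. Take expectations in the convexity inequality

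$$\exp\frac{X+Y-x-y}{b+c}\le\frac b{b+c}\exp\frac{X-x}b+\frac c{b+c}\exp\frac{Y-y}c.\qquad\blacksquare$$

For $M\ge1$ and $\kappa>0$, we also have

$$Ee^{\lambda X}\le Me^{\lambda^2\kappa^2B^2/(8m)}\ \text{ for all }\lambda>0\quad\Longrightarrow\quad X\preceq\kappa\, d_m(M/\delta).\tag{4}$$

To see this, put $x=\kappa d_m(M/\delta)$ and $1/b=\lambda=4mx/(\kappa B)^2$.

The premise of (4) will come from Hoeffding's (1963) lemma: a centered variable $X$ with values in an interval of length $L$ satisfies $Ee^{\lambda X}\le e^{\lambda^2L^2/8}$. For the mean of $m$ independent variables of this kind, the bound becomes $e^{\lambda^2L^2/(8m)}$.

### 2.1. Finite sets of functions

Let $\widehat R$ be the empirical risk on $m\le I$ i.i.d. points. Hoeffding's lemma and (4) give

$$\pm(R-\widehat R)(\omega)\preceq d_m(1/\delta)\tag{5}$$

for a fixed $\omega$ from any set. By conditioning in the premise of (4), this also holds for a random $\omega$ independent of the $m$ points.

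For a set of $N$ functions, the exponential of a maximum is at most the sum of the $N$ exponentials. Hence $\max_\omega(R-\widehat R)(\omega)\preceq d_m(N/\delta)$.

### 2.2. Infinite sets of functions

We show that

$$\sup_\omega(R-\widehat R)(\omega)\preceq\tfrac32\,d_m(N/\delta).\tag{6}$$

For finite sets this follows from Section 2.1. Otherwise, let $g$ range over the indicators $[Q(\cdot,\omega)>\beta]$. Draw $3m$ i.i.d. points $\mathbf z_{iu}$, $i\le m$, $u\le3$, and independent uniform indices $J_i\in\{1,2,3\}$. Take the points $\mathbf z_{iJ_i}$ as the sample, and put

$$T_g=\frac1m\sum_{i=1}^m\Big(\frac12\sum_{u=1}^3g(\mathbf z_{iu})-\frac32\,g(\mathbf z_{iJ_i})\Big).$$

Given the sample, $T_g$ has mean $Eg-\frac1m\sum_ig(\mathbf z_{iJ_i})$. Since $Q=\int_0^B[Q>\beta]\,d\beta$, the left side of (6) is at most $B\sup_gE(T_g\mid\text{sample})$. Jensen's inequality gives

$$E\exp\big(\lambda\sup_\omega(R-\widehat R)(\omega)\big)\le E\sup_g e^{\lambda BT_g}.$$

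Now condition on the array $(\mathbf z_{iu})$. At most $N$ patterns of $g$ remain. For each of them, the $m$ summands of $T_g$ are independent and centered, and each lies in an interval of length $3/2$. So (4) applies with $M=N$ and $\kappa=3/2$, which proves (6).

## 3. Scenario: Cross-validation and true risks

We compute $C_1,\dots,C_K$, select $k^*$, and refit on all the data. Two questions arise:

1. *When can we trust that $k^*$ minimizes the true risks $r_k$?*
2. *How far from $k^*$ can their minimum lie?*

Theorem 1 of Klęsk (2010) asserts that the minimal probability of the event $r_{k^*}=\min_kr_k$ is $\Pi_{k^*}(s)$. It also asserts that the normal laws involved approximate those of the true risks with a uniform error of order

$$\varepsilon(I,n)=\Big(1+\frac1{\sqrt{n-1}}+\sqrt n\Big)\frac1{\sqrt I}.$$

His Theorem 2 answers the second question by $\sum_{k\in U(k^*,\Delta)}\Pi_k(s)$.

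The first assertion may be read as an equality or a lower bound, conditionally on the $C_k$ or on average, and exactly or up to the stated error. Every one of these readings implies

$$P\big(r_{k^*}=\min_kr_k\big)\ge E\,\Pi_{k^*}(s)-c\,\varepsilon(I,n)\tag{7}$$

with $c$ independent of $I$.

**Theorem 1.** *Fix $0<\eta<1$. Inequality (7) is false, even if $c$ may depend on $\eta$, $n$, the structure and the distribution. More precisely, the following hold for regression with squared loss and $B_k=1$.*

*(a) Fix $K$. For all $I$ and $n$ there are a distribution and a structure of finite VC dimension such that, almost surely, $k^*=1$ and $r_1>r_2>\dots>r_K$. Yet $\Pi_{k^*}(s)\to1$ as $n\to\infty$, uniformly in $I$.*

*(b) There are a single distribution and a single structure, with $K=2$ and VC dimension one, such that for every $n$ the left side of (7) tends to zero along a sequence $I\to\infty$. Yet $\Pi_{k^*}(w)\ge1/2$ for every $w$.*

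By (b), no choice of standard deviations rescues (7). What survives is the *pessimistic* normal approximation, that is, the comparison of all quantiles beyond a given level (Klęsk, 2010, Eqn. (28)).

**Theorem 2.** *For every structure, distribution and position $k$, and all $0<\alpha\le\eta<1$,*

$$P\big(|C_k-r_k|\ge a(\alpha)\,\tau_k\big)\le\alpha.\tag{8}$$

There is no approximation error in (8). The price is a larger width, $\sqrt n\,s_k\le\tau_k\le\sqrt{2n}\,s_k$, and Section 5.1 shows that the order $\sqrt n$ of this enlargement is necessary. The two questions can now be answered.

**Theorem 3.** *In the setting of Theorem 2, both statements below hold on one event of probability at least $1-K\alpha$.*

*(a) If $\Pi_{k^*}(\sqrt2\,\tau)\ge1-\alpha/2$, then $k^*$ is the unique minimizer of the true risks.*

*(b) Every minimizer $l$ of the true risks satisfies*

$$C_l-C_{k^*}<a(\alpha)(\tau_l+\tau_{k^*}).\tag{9}$$

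*It therefore lies in $U(k^*,\Delta)$, where $\Delta$ is the largest distance from $k^*$ of an index satisfying (9).*

We prove Theorem 2 here, Theorem 3 in Section 4, and Theorem 1 in Section 5. Fix $k$, take $\delta=\eta/2$, and define the excess risk

$$D(\omega)=R(\omega)-\inf_{\omega'}R(\omega')\ge0.$$

**Lemma 2.** *If $\widehat\omega$ minimizes the empirical risk $\widehat R$ on $m\in\{I',I\}$ points, then $D(\widehat\omega)\preceq a(\eta)\sigma_2$.*

*Proof.* Put $\gamma=d_{I'}(6/\eta)-d_{I'}(2/\eta)>0$ and fix $\omega_0$ with $D(\omega_0)\le\gamma$. Since $\widehat R(\widehat\omega)\le\widehat R(\omega_0)$, the bounds (5), (6) and Lemma 1 give

$$D(\widehat\omega)\le\gamma+(\widehat R-R)(\omega_0)+\sup_\omega(R-\widehat R)(\omega)\preceq d_{I'}(6/\eta)+\tfrac32d_{I'}(2N/\eta).$$

As $I\le2I'$, we have $d_I\ge\frac12d_{I'}$. So the right side is at most $a(\eta)\sigma_2$. ∎

*Proof of Theorem 2.* We have the identity

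$$C-r=\frac1n\sum_{j=1}^n(R''_j-R)(\omega_{I',j})\;+\;\frac1n\sum_{j=1}^nD(\omega_{I',j})\;-\;D(\omega_I).\tag{10}$$

Each $\omega_{I',j}$ is independent of its own testing set. By (5) and Lemma 1, the first average and its negative are both $\preceq a(\eta)\sigma_1$. The second average and $D(\omega_I)$ are nonnegative, and by Lemmas 1 and 2 both are $\preceq a(\eta)\sigma_2$.

In (10) and in its negative, drop the excess-risk term that carries a minus sign. Lemma 1 gives $\pm(C-r)\preceq a(\eta)\tau$. Each tail thus has probability at most $\eta/2$, which is (8) for $\alpha=\eta$.

For $\alpha<\eta$, apply this result with $\alpha$ in place of $\eta$. That replacement does not increase $\tau$, by Lemma 3 in Appendix B. ∎

## 4. Calculation of probabilities

The valid part of the original theorem is the following elementary identity.

**Proposition 1.** *Fix $C_1,\dots,C_K$, and let $X_1,\dots,X_K$ be independent with densities $p_1,\dots,p_K$. Then $P(X_k=\min_lX_l)=\Pi_k(w)$.*

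*Proof.* Given $X_k=x$, the event has probability $\prod_{l\ne k}\int_x^\infty p_l$; integrate against $p_k$. ∎

Ties have probability zero, so summing over $k\in U(k^*,\Delta)$ gives the formula for a neighbourhood. Thus both formulas of Klęsk (2010) hold for the auxiliary variables $X_k$. What fails is the identification of these variables with the true risks.

Since $X_l-X_{k^*}$ is normal, we have

$$\pi_l:=P(X_{k^*}<X_l)=\Phi\Bigg(\frac{C_l-C_{k^*}}{\sqrt{w_l^2+w_{k^*}^2}}\Bigg)\ge\frac12\qquad(l\ne k^*).$$

Proposition 1 and the union bound then give

$$1-\sum_{l\ne k^*}(1-\pi_l)\le\Pi_{k^*}(w)\le\min_{l\ne k^*}\pi_l.\tag{11}$$

*Proof of Theorem 3.* By Theorem 2, with probability at least $1-K\alpha$ we have $|C_k-r_k|<a(\alpha)\tau_k$ for all $k$. On this event, $r_l\le r_{k^*}$ implies (9), which proves (b).

Under the hypothesis of (a), the upper bound in (11) gives, for all $l\ne k^*$,

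$$C_l-C_{k^*}\ge a(\alpha)\sqrt{2\tau_l^2+2\tau_{k^*}^2}\ge a(\alpha)(\tau_l+\tau_{k^*}).$$

By (b), no such $l$ is a minimizer. ∎

## 5. Counterexamples: Minima of cross-validation and true risks

This section proves Theorem 1. Let $\mathbf z=(x,y)\in[0,1]\times\{0\}$, with $x$ uniform. Every measurable $Q:[0,1]\to[0,1]$ is the squared loss of the model $f=\sqrt Q$, so we specify the error functions directly. Neither example relies on a rule for breaking ties.

### 5.1. A structure in which the worst position is selected

For $A\subset[0,1]$, let $Q_A(x)=[x\notin A]$ be the familiar function that memorizes $A$. Identifying numbers with constant functions, put

$$S_1=\Big\{\frac1{2n}\Big\},\qquad S_k=\Big\{\frac1{2n},\frac1{3n},\dots,\frac1{(k+1)n}\Big\}\cup\{Q_A:|A|=I'\}\quad(k\ge2).$$

No set $\{Q>\beta\}$ contains exactly one of $I'+2$ given distinct points. So the VC dimension is at most $I'+1\le I$.

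Almost surely the inputs are distinct. For $k\ge2$, the unique minimizer in each fold is the function $Q_A$ that memorizes the training inputs, and its testing error is 1. Hence $C_1=1/(2n)$, $C_2=\dots=C_K=1$, and $k^*=1$.

On the whole sample, every $Q_A$ has empirical risk at least $1/n$, so the smallest constant is selected. Thus $r_k=1/((k+1)n)$, which decreases strictly with $k$.

Under each convention of Section 1.1 we have $\ln N_k\le3I$. Since $2I'\ge I$ and $I''\ge1$, formula (1) gives $\tau_k\le c_\eta$ for a constant depending only on $\eta$. Therefore $s_k\le c_\eta/\sqrt n$. The gaps $C_k-C_1$, $k\ge2$, are at least $3/4$, so (11) yields

$$\Pi_{k^*}(s)\ge1-(K-1)\,\Phi\Big(-\frac{\sqrt n}{2c_\eta}\Big)\longrightarrow1.$$

This proves Theorem 1(a). ∎

Taking $I=n^2$ makes $\varepsilon(I,n)\to0$, and the example has three further consequences.

1. For $K=\Delta+2$, the true minimum is almost surely outside $U(k^*,\Delta)$. So Theorem 2 of Klęsk (2010) is also false.
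2. The risk $r_1$ is constant, so its distribution function is at uniform distance at least $1/2$ from every normal one. So the asserted order of the uniform error is false.
3. We have $C_2-r_2\ge5/6$ while $\tau_2\le c_\eta$. So (8) fails if $\tau_k$ is multiplied by any factor that tends to zero with $n$.

The example also locates an error in the original argument. The difference $R(\omega_{I',j})-R(\omega_I)$ is treated there as centered noise that averages out over the folds. Here it is the same positive number in every fold.

### 5.2. A fixed structure of VC dimension one

For $u=1,2,\dots$, let $q_u=2^{-u^2}$ and

$$Q_u(x)=\begin{cases}1,&x\le q_u,\\[2pt] \frac12-\frac14q_u,&x>q_u.\end{cases}$$

Put $S_1=\{\frac12\}$ and $S_2=\{\frac12,Q_1,Q_2,\dots\}$. The sets $\{Q>\beta\}$ form a chain, so the VC dimension is one.

If a fraction $\nu$ of a set of points lies in $[0,q_u]$, the empirical risk of $Q_u$ on that set is

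$$\frac12+\frac\nu2-\frac{(1-\nu)q_u}4.\tag{12}$$

This exceeds $1/2$ whenever $\nu\ge q_u/2$. The true risk of $Q_u$ is (12) with $\nu=q_u$, so it also exceeds $1/2$.

Fix $n$, and let $I=n2^{t^2-t}$ with $t\ge2$. Consider two conditions.

- *No input lies in $[0,q_t]$.* This fails with probability at most $Iq_t=n2^{-t}$.
- *For all $u<t$, we have $\nu\ge q_u/2$ in the whole sample and in each training set.* For one $u$ and one set of size $m$, Chebyshev's inequality bounds the failure probability by $4/(mq_u)$. Since $mq_u\ge I'q_{t-1}=(n-1)2^{t-1}$, the total over the $n+1$ sets and all $u<t$ is at most $24t\,2^{-t}$.

Suppose both conditions hold. On each of the $n+1$ sets, the empirical risk of $Q_u$ exceeds $1/2$ for $u<t$ and equals $\frac12-\frac14q_u$ for $u\ge t$. So $Q_t$ is the unique minimizer in $S_2$, and

$$C_2=\tfrac12-\tfrac14q_t<\tfrac12=C_1,\qquad r_2>\tfrac12=r_1.$$

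Consequently,

$$P\big(r_{k^*}=\min_kr_k\big)\le(n+24t)2^{-t}\longrightarrow0.$$

For $K=2$, (11) gives $\Pi_{k^*}(w)\ge1/2$ for every $w$. Since $\varepsilon(I,n)\to0$, this proves Theorem 1(b) and refutes (7). ∎

Finite sets show the same effect. For $S_2=\{\frac12,Q_t\}$ and any given $I$ and $n$, the probability of a correct selection is at most $Iq_t$, which is arbitrarily small for large $t$.

## 6. Summary

The integral of Klęsk (2010) is exact for independent normal variables. For true risks it is neither the probability of a correct selection nor a lower bound on it, even asymptotically.

His constants nevertheless have a rigorous use. The sum $\sigma_{k1}+\sigma_{k2}$ gives normal bounds on the tails of $C_k-r_k$ at every sample size, through the single decomposition (10). With standard deviations $\sqrt2(\sigma_{k1}+\sigma_{k2})$, the integral becomes a valid test: for $\alpha\le\eta$, the probability that it reaches $1-\alpha/2$ while $k^*$ is wrong is at most $K\alpha$.

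## References

Ahmadi-Javid, A. (2012). Entropic value-at-risk: A new coherent risk measure, *Journal of Optimization Theory and Applications* **155**(3): 1105–1123.

Bates, S., Hastie, T. and Tibshirani, R. (2024). Cross-validation: What does it estimate and how well does it do it?, *Journal of the American Statistical Association* **119**; arXiv:2104.00673.

Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation, *COLT*, pp. 203–208.

Catoni, O. (2004). Improved Vapnik Cervonenkis bounds, arXiv:math/0410280.

Cornec, M. (2010). Concentration inequalities of the cross-validation estimator for empirical risk minimiser, arXiv:1011.0096.

Du, H., Liu, Z., Li, X. and Guo, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels, arXiv:2612.42377.

Evans, S., Rivest, R. and Stark, P. (2014). Leading the field: Fortune favors the bold in Thurstonian choice models, arXiv:1409.5924.

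Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* **58**(301): 13–30.

Klęsk, P. (2010). Probabilities of discrepancy between minima of cross-validation, Vapnik bounds and true risks, *International Journal of Applied Mathematics and Computer Science* **20**(3): 525–544.

Klęsk, P. (2011). A relationship between cross-validation and Vapnik bounds on generalization of learning machines, *ICAART 2011*, SciTePress.

Lei, J. (2020). Cross-validation with confidence, *Journal of the American Statistical Association* **115**; arXiv:1703.07904.

Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority, arXiv:2605.25859.

Pinelis, I. (2017). (Quasi)additivity properties of the Legendre–Fenchel transform and its inverse, with applications in probability, *Journal of Convex Analysis* **24**(3): 889–901.

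Vapnik, V. (1998). *Statistical Learning Theory*, Wiley, New York, NY.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures, *Annals of Statistics* **35**(6): 2450–2473.

## Appendix A. On the minimality of the probabilities

Klęsk (2010) calls the integral *minimal* on the ground that reducing any variance cannot decrease it. This is true for $K=2$, by (11), but false for $K=3$.

Take $C_1=C_2=C_3$. By symmetry $\Pi_1(1,1,1)=1/3$, whereas $\Pi_1(w_1,1,1)\to1/4$ as $w_1\to0$. For a fixed small $w_1$, continuity preserves the strict decrease when $C_1$ is lowered slightly, so that $k^*=1$ is unique. This advantage of a large variance is studied by Evans *et al.* (2014).

## Appendix B. Dependence of the constants on the confidence level

**Lemma 3.** *The constant $\tau$ does not increase when $\eta$ decreases.*

*Proof.* Put $a=a(\eta)>0$, which increases as $\eta$ decreases, and $H(a)=-\ln(1-\Phi(a))=\ln(2/\eta)$. By (1), $\tau$ is a sum of fixed positive multiples of $\sqrt{(c+H(a))/a^2}$, with $c\in\{0,\ln3,\ln(3N)\}$. The standard normal tail bounds

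$$\frac{a}{1+a^2}\,\Phi'(a)\le1-\Phi(a)\le\frac12e^{-a^2/2}$$

give

$$aH'(a)\le a^2+1<a^2+2\ln2\le2H(a).$$

Hence $(c+H(a))/a^2$ has a negative derivative for every $c\ge0$. ∎
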